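\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\Reg}{\operatorname{Reg}}

\title{A Short Regret Analysis of Risk-Aware\\
Preference-Based Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In preference-based reinforcement learning, an agent learns from comparisons
between trajectories. Zhao, Aguilar Escamilla, Lu and Wang proposed the
algorithm RA-PbRL for risk-aware versions of this problem and stated regret
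bounds for a nested and a static quantile objective. We analyze both objectives
by one short argument, which bounds the sum of the squared episode regrets. It
uses no distorted visitation distributions, no sets of sufficiently visited
states and no eluder dimension. We obtain the static bound in full, with better
dependence on the horizon and on the numbers of states and actions. The stated
nested bound is false if its constants must be uniform over instances: we
construct a family on which no algorithm attains it. We prove that bound for
every fixed instance as the number of episodes grows, and uniformly in a range
of dimensions that includes additive rewards. Both statements follow from a
corrected bound with explicit constants that holds for all instances.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) usually starts from a numerical reward for each
action. In preference-based RL (PbRL), the agent instead runs two policies and
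receives one noisy bit saying which of the two trajectories was better. This
feedback is natural when the evaluator is a person. In the same applications,
a rare bad outcome often matters more than the mean reward suggests.

Zhao et al.\ \cite{zhao} combine preference feedback with quantile risk
measures such as conditional value at risk (CVaR). A \emph{nested} objective
applies the risk measure at every step. A \emph{static} objective applies it
once, to the reward of the whole trajectory. Their main results, Theorems 4.1
and 4.2 of \cite{zhao}, state that with probability at least $1-\delta$ the
regret of RA-PbRL over $K$ episodes satisfies
\begin{align}
\Reg_{\rm nested}(K)&\le
O\Big(LH^{3/2}SA\sqrt{\tfrac K\omega}\,\log\tfrac{KHSA}{\delta}\Big)
+O\Big(\tfrac{Bd}{\kappa b\,\omega_{\dim}}
\sqrt{\log\tfrac{Kd}{\delta}\,\log\tfrac{K(1+2B\rho)}{\delta}}\Big),
\tag{N}\label{N}\\
\Reg_{\rm static}(K)&\le
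O\Big(LS^2AH^{3/2}\sqrt K\,\log\tfrac K\delta\Big)
+O\Big(Ld\sqrt{K\log(KB\rho)\,\log\tfrac{K(1+2B\rho)}{\delta}}\Big).
\tag{S}\label{S}
\end{align}
Here $S$ and $A$ count states and actions, $H$ is the horizon, $d$ is the
dimension of the reward model, and $L$ is the Lipschitz constant of the quantile
weighting. Section~\ref{sec:setup} defines the other symbols. The analysis in
\cite[Appendix D]{zhao} consists of twenty-one lemmas, several of them imported
from other regret analyses. It faces three difficulties, each of which has a
direct solution.

\paragraph{The Bellman equation is nonlinear.}
The analysis in \cite{zhao} linearizes it by distorting the transition
probabilities. We use only that the risk measure is $L$-Lipschitz for the mean
absolute difference and $1$-Lipschitz for the maximum difference. The first
property handles the static objective and the second propagates errors through
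the nested one. Both kinds of error are controlled by second moments under the
true dynamics.

\paragraph{Comparisons reveal only reward differences.}
We never estimate individual reward weights. A constant shift cancels when two
policies are compared. After a suitable shift, the second moments of the reward
errors on the two trajectories add up exactly to the second moment of the error
in the reward difference.

\paragraph{The optimal policy need not be played.}
The selection rule bounds the regret of an episode by the uncertainty about the
two policies actually played. No error has to be estimated along trajectories
of the optimal policy.

\medskip
Our contributions are the following.
\begin{enumerate}
\item We prove \eqref{S}, with $S^2AH^{3/2}$ improved to $S\sqrt A\,H$ up to a
logarithm (Theorem~\ref{thm:static}).
\item The same proof gives an explicit nested bound
(Theorem~\ref{thm:nested}). It implies \eqref{N} for every fixed instance and
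all large $K$. It also implies \eqref{N} uniformly when $d\le LH^{3/2}SA$ and
$B\rho\le KHSA$.
\item We do not prove \eqref{N} uniformly over all instances, because that
statement is false. It fails for every algorithm, even if its second term is
multiplied by $\sqrt K$ (Theorem~\ref{thm:lower}).
\end{enumerate}
The only outside results used are four textbook facts, stated in
Appendix~\ref{app:aux}.

\section{Related Work}

\subsection{Reinforcement Learning from Preferences}
Pacchiano, Saha and Lee \cite{pacchiano} study linear trajectory embeddings.
They keep a set of plausible policies and play an uncertain pair from it. Chen
et al.\ \cite{chen22} extend this design to general function classes, and
RA-PbRL is modeled on their algorithm. Our first step adapts this elimination
argument. Controlling a reward error through its variance is also familiar in
offline preference learning; see, for example, \cite{ren}.

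The statistical tools below are standard, and we include their short proofs.
The least-squares confidence argument follows Russo and Van Roy \cite{russo},
and the transition confidence argument follows Weissman et al.\
\cite{weissman}. The determinant potential comes from linear bandits
\cite{dani,abbasi}. So does the use of squared regrets to get both a $\sqrt K$
bound and a gap-dependent bound.

\subsection{Reinforcement Learning with Risk Measures}
For static objectives with observed rewards, Bastani et al.\ \cite{bastani}
prove the integral formula \eqref{eq:cdf} and a simulation lemma. The static
half of our Lemma~\ref{lem:sim} is a version of theirs for trajectory rewards.
Ni and Lai \cite{ni} treat static CVaR with additive rewards and corrupted
comparisons against a fixed reference trajectory. They also use a simulation
argument on histories, and in their setting they obtain a better dependence on
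the risk level in the leading reward term.

For nested CVaR, Du, Wang and Huang \cite{du} introduce the distorted visitation
distributions used in \cite{zhao}, together with the dependence on a least
visitation probability. Their lower bound hides a bandit problem at a rarely
visited state. Our counterexample applies that idea to a rare history. Chen et
al.\ \cite{chen24} add function approximation and human feedback, and sum
squared confidence widths. Liang and Luo \cite{liang} analyze nested objectives
through Lipschitz properties of the risk measure. The maximum-norm Lipschitz
property is classical \cite[Chapter 4]{follmer}.

We know of no analysis of RA-PbRL other than \cite{zhao}. What we add is the
reduction of both objectives to a single second-moment estimate, and the
correction of \eqref{N}.

\section{Problem Set-up and Preliminary Analysis}\label{sec:setup}

\subsection{PbRL MDP}
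We use the model of \cite{zhao}, writing $d,\rho,L$ for its
$dim_{\mathbb T},\rho_w,L_G$. There are $S$ states, $A$ actions, a fixed initial
state $s_1$ and an unknown transition kernel $P^\star$. A history is a sequence
$\xi_h=(s_1,a_1,\dots,a_{h-1},s_h)$, and a trajectory is a history $\xi=\xi_H$.
A policy assigns an action $\pi_h(\xi_h)$ to every history, for $1\le h\le H$.
The set $\Pi$ of policies is finite. We take $A,H,K\ge2$ and $0<\delta<1$.

\begin{assumption}[Reward model]
A known embedding $\phi$ maps trajectories to $\mathbb R^d$, with
$|\phi_j(\xi)|\in\{0\}\cup[b,B]$ for every $j$. The reward space $\cR$ is a
compact set of $[0,1]$-valued functions $r=\langle\phi,w\rangle$ with Euclidean
norm $|w|\le\rho$. It contains the true reward
$r^\star=\langle\phi,w^\star\rangle$.
\end{assumption}

In episode $k=0,\dots,K$, the agent runs two policies $\pi_{1,k},\pi_{2,k}$
independently. It observes the resulting pair of trajectories $z_k$ and a bit
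$o_k\sim\operatorname{Ber}(p_{r^\star}(z_k))$, where
\[
p_r(z)=\sigma\big(r(\xi^1)-r(\xi^2)\big)\qquad\text{for }z=(\xi^1,\xi^2).
\]

\begin{assumption}[Link]\label{ass:link}
The known link $\sigma:\mathbb R\to[0,1]$ satisfies
$\kappa(y-x)\le\sigma(y)-\sigma(x)\le\bar\kappa(y-x)$ for $-1\le x\le y\le1$,
where $\kappa>0$. In particular $\kappa\le1/2$.
\end{assumption}

\begin{remark}
In \cite{zhao}, $\kappa$ is introduced as a Lipschitz coefficient, but it is
used as a lower bound on the slope in Lemma D.2 and appears in the denominator
of \eqref{N}. Assumption~\ref{ass:link} records both roles. A nearly flat link
carries almost no information, so the constant in \eqref{S} has to depend on the
link. Unless we say that the instance is fixed, our constants depend on nothing
else. For a fixed instance the lower slope bound can be dropped
(Remark~\ref{rem:link}). Logarithms in \eqref{N} and \eqref{S} are read as being
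at least $1$.
\end{remark}

\paragraph{Visitation probabilities.}
Let $\Pr_\pi$ be the law of an episode under $\pi$ and $P^\star$, and let
$\min^+$ denote the least positive value. Put
\[
\omega={\min_{\pi,h,s,a}}^{\!\!+}\ \Pr\nolimits_\pi(s_h=s,a_h=a),\quad
\omega_{\dim}={\min_{\pi,j}}^{+}\ \Pr\nolimits_\pi(\phi_j(\xi)\ne0),\quad
\omega_\phi={\min_{\pi,y}}^{+}\ \Pr\nolimits_\pi(\phi(\xi)=y).
\]
The first two appear in \eqref{N}. Theorem 4.1 of \cite{zhao} writes the
visitation probability with a state argument only, but defines it as a
state-action probability, as does its restatement in Lemma D.20. We follow that
definition.

We always have $\omega_\phi\ge\omega$. Indeed, take a trajectory that has
probability $p>0$ under $\pi$, and change $\pi_H$ so that some action is chosen
on that trajectory only. A state-action pair is then visited at step $H$ with
probability exactly $p$, so $p\ge\omega$.

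\subsection{Risk Measure}
\begin{assumption}[Quantile weighting]
$G$ is an $L$-Lipschitz distribution function on $[0,1]$, with $G(0)=0$ and
$G(1)=1$. In particular $L\ge1$.
\end{assumption}
For a bounded random variable $X$ with distribution function $F_X$, let
\[
\Phi(X)=\int_0^1F_X^\dagger(\tau)\,dG(\tau),\qquad
F_X^\dagger(\tau)=\inf\{x:F_X(x)\ge\tau\}.
\]
CVaR at level $\alpha$ is the case $G(\tau)=\min(\tau/\alpha,1)$. A
\emph{model} is a pair $M=(r,P)$ with $r\in\cR$, and
$M^\star=(r^\star,P^\star)$.

\paragraph{Nested value.} Set $V^\pi_M=V^\pi_{M,1}(s_1)$, where
$V^\pi_{M,H}=r$ and
\[
V^\pi_{M,h}(\xi_h)=\Phi\big(V^\pi_{M,h+1}(\xi_h,a_h,s')\big),\qquad
a_h=\pi_h(\xi_h),\quad s'\sim P(\cdot\mid s_h,a_h).
\]

\paragraph{Static value.} Set $V^\pi_M=\Phi(r(\xi))$, where $\xi$ is generated
by $\pi$ and $P$.

\medskip
All these values lie in $[0,1]$. We omit the subscript $M$ when $M=M^\star$. For
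a random variable $X$ we write $\|X\|_p=(\E|X|^p)^{1/p}$, and $\|X\|_\infty$ for
the essential supremum of $|X|$.

\begin{lemma}\label{lem:risk}
For bounded $X,Y$ on a common probability space and $c\in\mathbb R$,
\[
\Phi(X+c)=\Phi(X)+c,\qquad
|\Phi(X)-\Phi(Y)|\le\min\big\{L\|X-Y\|_1,\ \|X-Y\|_\infty\big\}.
\]
\end{lemma}

Throughout, the errors of a model $M=(r,P)$ are denoted by
\[
f=r-r^\star,\qquad
e(s,a)=\tfrac12\sum_{s'}\big|P(s'\mid s,a)-P^\star(s'\mid s,a)\big|.
\]

\begin{lemma}[Simulation]\label{lem:sim}
Let $\xi$ be generated by $\pi$ and $P^\star$. For every model $M$ and every
$c\in\mathbb R$,
\[
|V_M^\pi-V^\pi-c|\le\lambda\|f(\xi)-c\|_2+\mu\sum_{h<H}\|e(s_h,a_h)\|_2,
\]
where $(\lambda,\mu)=(\omega_\phi^{-1/2},L\omega^{-1/2})$ for the nested value
and $(\lambda,\mu)=(L,L)$ for the static value.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:risk}. The upper bound proof uses
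the risk measure only through Lemma~\ref{lem:sim}.

\subsection{Objective}
For either value, let $\pi^\star$ maximize $V^\pi$ over $\Pi$, and put
\[
\Delta_k=2V^{\pi^\star}-V^{\pi_{1,k}}-V^{\pi_{2,k}},\qquad
\Reg(K)=\sum_{k=0}^K\Delta_k.
\]
Let $\gamma$ be the least positive value of $V^{\pi^\star}-V^\pi$, or $1$ if all
policies are optimal. Since $\Pi$ is finite, $\gamma>0$.

\section{The RA-PbRL Algorithm and Its Regret}

\subsection{Algorithm}
Algorithm~\ref{alg} is RA-PbRL \cite{zhao} in our notation. Let $n_k(s,a)$ count
the transitions observed from $(s,a)$ before episode $k$, and let $\hat P_k$ be
their empirical distribution. (The regression formula for $\hat P_k$ in
\cite{zhao} is misprinted; its appendix identifies $\hat P_k$ as the empirical
estimate.) Set
\[
\ell=\log\frac{2KHSA}{\delta},\qquad
\beta=2d\log\big((1+4\bar\kappa K)(1+8KB^2\rho^2)\big)+2\log\frac4\delta+6.
\]
The reward radius is specified in \cite[Lemma D.1]{zhao} by its order,
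$O(d\log(K(1+2B\rho))+\log(1/\delta))$, and $\beta$ has this order. Our explicit
bounds also hold with any larger number in place of $\beta$.

\begin{algorithm}[ht]
\caption{RA-PbRL \cite{zhao}}\label{alg}
\begin{algorithmic}[1]
\STATE Let $\cB^P_0$ be a compact set of kernels containing $P^\star$,
$\cB^r_0=\cR$ and $\Pi_0=\Pi$. Play any two policies.
\FOR{$k=1,\dots,K$}
\STATE $\cB^P_k=\big\{P\in\cB^P_{k-1}:\ \sum_{s'}|P-\hat P_k|(s'\mid s,a)
\le\sqrt{2S\ell/n_k(s,a)}\text{ whenever }n_k(s,a)>0\big\}$.
\STATE Choose $\hat r_k\in\cR$ minimizing $\sum_{j<k}(p_r(z_j)-o_j)^2$.
\STATE $\cB^r_k=\big\{r\in\cB^r_{k-1}:\
\sum_{j<k}(p_r(z_j)-p_{\hat r_k}(z_j))^2\le\beta\big\}$ and
$\cB_k=\cB^r_k\times\cB^P_k$.
\STATE $\Pi_k=\big\{\pi\in\Pi_{k-1}:\
\max_{M\in\cB_k}(V^\pi_M-V^{\pi'}_M)\ge0\text{ for all }\pi'\in\Pi\big\}$.
\STATE Play $\pi_{1,k},\pi_{2,k}\in\Pi_k$ maximizing
$\max_{M\in\cB_k}(V_M^{\pi_{1,k}}-V_M^{\pi_{2,k}})$. Observe $z_k$ and $o_k$.
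\ENDFOR
\end{algorithmic}
\end{algorithm}

Ties are broken by any measurable rule. If a set becomes empty, the agent plays
arbitrarily.

\subsection{Analysis}

\begin{theorem}[\textbf{Nested regret upper bound}]\label{thm:nested}
With probability at least $1-\delta$,
\[
\Reg_{\rm nested}(K)\le2+\min\Big\{\Gamma\sqrt K,\ \frac{\Gamma^2}{\gamma}\Big\},
\qquad
\Gamma=32\Big(\frac{LHS\sqrt A\,\ell}{\sqrt\omega}
+\frac{\beta}{\kappa\sqrt{\omega_\phi}}\Big).
\]
In particular, \eqref{N} holds
\begin{enumerate}
\item[(i)] for every fixed instance and fixed $\delta$, with constant $1$, for
all sufficiently large $K$;
\item[(ii)] with constants depending only on the link, whenever
$d\le LH^{3/2}SA$ and $B\rho\le KHSA$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The first term of $\Gamma$ pays for
learning the transitions and the second for learning the reward. Case (ii)
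includes the additive rewards of \cite[Remark 3.2]{zhao}, for which $d=SA$,
$B=H$ and one can take $\rho=\sqrt{SA}$.

\begin{theorem}[\textbf{Static regret upper bound}]\label{thm:static}
With probability at least $1-\delta$,
\[
\Reg_{\rm static}(K)\le2+\min\Big\{\Gamma\sqrt K,\ \frac{\Gamma^2}{\gamma}\Big\},
\qquad
\Gamma=32L\Big(HS\sqrt A\,\ell+\frac\beta\kappa\Big).
\]
Moreover, \eqref{S} holds for all instances, with constants depending only on
the link.
\end{theorem}

The proof is the same, with the other pair $(\lambda,\mu)$. The next theorem
shows that \eqref{N} needs some restriction such as (i) or (ii).

\begin{theorem}[\textbf{Nested regret lower bound}]\label{thm:lower}
Fix a link and an integer $m\ge3$, and let $K=8^{m-1}$. There is a family of
instances with
\[
S=A=L=B=2,\quad b=\rho=1,\quad H=2m+1,\quad d=2^m,\quad
\omega=\omega_\phi=4^{-m},\quad\omega_{\dim}=1,
\]
such that every algorithm has $\Reg_{\rm nested}(K)\ge K/2$ with probability at
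least $1/2$ on some member of the family.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Here $2^m=2K^{1/3}$. So for
$\delta=1/4$ the right side of \eqref{N} is $O(K^{5/6}\log^{5/2}K)=o(K)$, even
after its second term is multiplied by $\sqrt K$. Thus \eqref{N} cannot hold
uniformly. Defining $\omega$ through visits to states would only make that right
side smaller. The lower bound equals $\sqrt{dK/(32\omega_\phi)}$, which is within
a factor $\sqrt d$ and logarithms of the reward term in $\Gamma\sqrt K$.

One step of the original argument that cannot be kept is
\cite[Lemma D.2]{zhao}. It asserts that the error in a weight $w_j$ shrinks with
the number of observed trajectories having $\phi_j\ne0$. A nonzero constant
coordinate is counted in every episode, yet comparisons say nothing about its
weight.

\section{Conclusion}
A single bound on $\sum_k\Delta_k^2$ gives the regret guarantees of RA-PbRL for
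both objectives, which differ only in two constants in the simulation lemma.

Three limitations remain. (1) The original nested bound is recovered in cases
(i) and (ii) of Theorem~\ref{thm:nested}; in general it has to be replaced.
(2) With history-dependent policies, $\omega$ can be exponentially small in $H$,
and we do not claim optimal dependence on $d$, $S$, $H$ or $L$. (3) We do not
address the cost of the maximizations in Algorithm~\ref{alg}, or the lower
bounds stated in \cite{zhao}.

\appendix

\section{Stability of the Risk-Aware Objectives}\label{app:risk}

Facts (F1)--(F4) are stated in Appendix~\ref{app:aux}.

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
Quantiles are monotone in $X$ and commute with adding constants, and $dG$ is a
probability measure. This gives the shift identity and the bound by
$\|X-Y\|_\infty$. Suppose $|X|,|Y|\le R$. For $0<\tau\le1$ we have
$F_X^\dagger(\tau)=R-\int_{-R}^R\mathbf 1\{\tau\le F_X(x)\}\,dx$, so Fubini's
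theorem gives
\begin{equation}\label{eq:cdf}
\Phi(X)=R-\int_{-R}^RG(F_X(x))\,dx.
\end{equation}
Hence
$|\Phi(X)-\Phi(Y)|\le L\int\E\big|\mathbf 1\{X\le x\}-\mathbf 1\{Y\le x\}\big|\,dx
=L\|X-Y\|_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Write $e_h=e(s_h,a_h)$.

\emph{Nested value.} Let
$\varepsilon_h=\|V^\pi_{M,h}(\xi_h)-V^\pi_h(\xi_h)-c\|_\infty$, and fix a history
$\xi_h$ of positive probability with $h<H$. In the definition of
$V^\pi_{M,h}(\xi_h)$, first replace $P$ by $P^\star$. Since values lie in
$[0,1]$, (F4) and the $\|\cdot\|_1$ bound of Lemma~\ref{lem:risk} show that this
costs at most $Le_h$. Then replace $V^\pi_{M,h+1}$ by $V^\pi_{h+1}+c$. By the
$\|\cdot\|_\infty$ bound this costs at most $\varepsilon_{h+1}$, and the result is
$V^\pi_h(\xi_h)+c$. Thus $\varepsilon_h\le L\|e_h\|_\infty+\varepsilon_{h+1}$, and
\[
|V^\pi_M-V^\pi-c|\le\|f(\xi)-c\|_\infty+L\sum_{h<H}\|e_h\|_\infty.
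\]
If every possible value of $X$ has probability at least $p$, then
$p\|X\|_\infty^2\le\|X\|_2^2$. Apply this with $p=\omega_\phi$ to $f(\xi)-c$,
which is a function of $\phi(\xi)$, and with $p=\omega$ to $e_h$.

\emph{Static value.} Generate $\xi'$ from $\pi$ and $P$, coupling its transitions
with those of $\xi$ by (F4) as long as the two histories agree. They first
separate at transition $h$ with probability at most $\E e_h$. Since
$|r(\xi')-r^\star(\xi)-c|\le|f(\xi)-c|+\mathbf 1\{\xi'\ne\xi\}$,
Lemma~\ref{lem:risk} gives
\[
|V^\pi_M-V^\pi-c|\le L\|f(\xi)-c\|_1+L\sum_{h<H}\|e_h\|_1.
\]
Finally, $\|\cdot\|_1\le\|\cdot\|_2$.
\end{proof}

\section{Regret Upper Bound for Algorithm~\ref{alg}}\label{app:upper}

For a pair of trajectories $z=(\xi^1,\xi^2)$, let $x(z)=\phi(\xi^1)-\phi(\xi^2)$.
A sum over $(s,a)\in z$ runs over the $2(H-1)$ state-action pairs in $z$, with
multiplicity. Put $\Sigma_k=\rho^{-2}I+\sum_{j<k}x(z_j)x(z_j)^\top$ and
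\[
u_k(z)=\min\big\{1,\ x(z)^\top\Sigma_k^{-1}x(z)\big\},\qquad
v_k(z)=\sum_{(s,a)\in z}\frac1{n_k(s,a)+2H}.
\]
Both functions take values in $[0,1]$ and are determined before episode $k$.

\subsection{Reward Estimation Error}

\begin{lemma}\label{lem:reward}
\begin{enumerate}
\item[(a)] With probability at least $1-\delta/4$, $r^\star\in\cB^r_k$ for all
$k\le K$.
\item[(b)] If $r,r^\star\in\cB^r_k$, then
$(f(\xi^1)-f(\xi^2))^2\le5\beta\kappa^{-2}u_k(z)$ for every pair $z$.
\item[(c)] $\sum_{k=1}^Ku_k(z_k)\le2d\log(1+8KB^2\rho^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $q_j(r)=p_r(z_j)-p_{r^\star}(z_j)$, $\eta_j=o_j-p_{r^\star}(z_j)$ and
\[
W_k(r)=\sum_{j<k}\big(2\eta_jq_j(r)-\tfrac12q_j(r)^2\big).
\]
For fixed $r$, (F1) shows that $\exp W_k(r)$ is a supermartingale starting at
$1$. By (F3), $\cR$ has a maximum-norm net of radius $1/(2\bar\kappa K)$ and size
$N\le(1+4\bar\kappa K)^d$. By (F2), with probability at least $1-\delta/4$ we have
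$W_k\le\log(4N/\delta)$ on the net for all $k$. Moving $r$ to the net changes each
$q_j$ by at most $1/K$, and hence each summand by at most $3/K$. So
$W_k\le\log(4N/\delta)+3\le\beta/2$ on all of $\cR$, for all $k\le K$. The
definition of $\hat r_k$ gives
$\sum_{j<k}(q_j(\hat r_k)-\eta_j)^2\le\sum_{j<k}\eta_j^2$, which rearranges to
\[
\sum_{j<k}q_j(\hat r_k)^2\le2W_k(\hat r_k)\le\beta.
\]

(b) The triangle inequality gives $\sum_{j<k}q_j(r)^2\le4\beta$. With
$\theta=w-w^\star$, we have $|q_j(r)|\ge\kappa|\langle\theta,x(z_j)\rangle|$.
Therefore $\theta^\top\Sigma_k\theta\le4+4\beta\kappa^{-2}\le5\beta\kappa^{-2}$.
Apply Cauchy--Schwarz to $f(\xi^1)-f(\xi^2)=\langle\theta,x(z)\rangle$ if
$u_k(z)<1$, and use $|f(\xi^1)-f(\xi^2)|\le2$ otherwise.

(c) We have $\det\Sigma_{k+1}/\det\Sigma_k=1+x(z_k)^\top\Sigma_k^{-1}x(z_k)$ and
$\min(1,t)\le2\log(1+t)$ for $t\ge0$. By telescoping, the sum is at most
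$2\log\det(\rho^2\Sigma_{K+1})$. Since $|x(z)|^2\le4dB^2$, the eigenvalues of
$\rho^2\Sigma_{K+1}$ have mean at most $1+8KB^2\rho^2$. The
arithmetic--geometric mean inequality finishes the proof.
\end{proof}

\subsection{Transition Estimation Error}

\begin{lemma}\label{lem:trans}
\begin{enumerate}
\item[(a)] With probability at least $1-\delta/4$, $P^\star\in\cB^P_k$ for all
$k\le K$.
\item[(b)] If $P,P^\star\in\cB^P_k$, then
$\sum_{(s,a)\in z}e(s,a)^2\le4HS\ell\,v_k(z)$ for every pair $z$.
\item[(c)] $\sum_{k=1}^Kv_k(z_k)\le SA\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is trivial for $S=1$, so let $S\ge2$. Draw the successive next states of
each $(s,a)$ in advance, as an i.i.d.\ sequence. By (F1), the frequency of a given
set of states among the first $n$ draws exceeds its probability by more than
$\sqrt{S\ell/(2n)}$ with probability at most $\exp(-S\ell)$. The sum of absolute
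differences between two distributions is twice the largest such excess. With
$T=2KHSA\ge16$, a union bound over $(s,a)$, over $n\le2KH$ and over the $2^S$ sets
bounds the failure probability by $T(2\delta/T)^S\le4\delta^2/T\le\delta/4$.

(b) The triangle inequality gives $n_ke^2\le2S\ell$ at every $(s,a)$. As $e\le1$,
we get $(n_k+2H)e^2\le2S\ell+2H\le4HS\ell$.

(c) Consider the $t$-th transition from $(s,a)$ during episodes $1,\dots,K$. If
it occurs in episode $k$, then $t\le n_k(s,a)+2(H-1)$, so it contributes at most
$1/(t+1)$. Since $t<2KH$, each $(s,a)$ contributes at most $\log(2KH)\le\ell$ in
total.
\end{proof}

\subsection{The Sum of Squared Regrets}

\begin{lemma}\label{lem:main}
For either objective, with probability at least $1-\delta$,
\[
\sum_{k=1}^K\Delta_k^2\le\Gamma^2,\qquad
\Gamma=32\big(\mu HS\sqrt A\,\ell+\lambda\beta/\kappa\big).
\]
\end{lemma}

\begin{proof}
Let $\E_k$ denote expectation given the episodes before $k$. Apply
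Lemma~\ref{lem:mart} to $u_k(z_k)$ and to $v_k(z_k)$, and use parts (a) and (c) of
Lemmas~\ref{lem:reward} and~\ref{lem:trans}. With probability at least $1-\delta$,
we have $M^\star\in\cB_k$ for all $k\le K$ and
\begin{equation}\label{eq:sums}
\sum_{k=1}^K\E_ku_k(z_k)\le2\beta,\qquad\sum_{k=1}^K\E_kv_k(z_k)\le4SA\ell.
\end{equation}
Fix $k$ and any outcome of the earlier episodes for which $M^\star\in\cB_k$. Write
$D(M)=V_M^{\pi_{1,k}}-V_M^{\pi_{2,k}}$. Maxima and minima below are over
$M\in\cB_k$.

\emph{Step 1: reduce to the policies played.} The model $M^\star$ lies in
$\cB_1,\dots,\cB_k$, so $\pi^\star\in\Pi_k$. Each pair $(\pi^\star,\pi_{i,k})$ was
therefore a candidate in line 7, which gives
$V^{\pi^\star}-V^{\pi_{i,k}}\le\max D$. Also $\min D\le0$, because
$\pi_{2,k}\in\Pi_k$. Hence
\begin{equation}\label{eq:width}
\Delta_k\le2(\max D-\min D)\le4\max|D(M)-D(M^\star)|.
\end{equation}

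\emph{Step 2: center the reward error.} Fix $M\in\cB_k$, write
$z_k=(\xi^1,\xi^2)$, and take $c=\E_kf(\xi^2)$. The two trajectories are
independent and $f(\xi^2)-c$ has mean zero, so
\[
\E_k(f(\xi^1)-c)^2+\E_k(f(\xi^2)-c)^2=\E_k(f(\xi^1)-f(\xi^2))^2.
\]
Apply Lemma~\ref{lem:sim} to both policies with this $c$, which cancels in
$D(M)-D(M^\star)$. There are two reward terms and fewer than $2H$ transition
terms, so Cauchy--Schwarz gives
\begin{equation}\label{eq:moment}
|D(M)-D(M^\star)|^2\le4\lambda^2\,\E_k(f(\xi^1)-f(\xi^2))^2
+4\mu^2H\,\E_k\sum_{(s,a)\in z_k}e(s,a)^2.
\end{equation}

\emph{Step 3: sum over episodes.} By \eqref{eq:width}, \eqref{eq:moment} and part
(b) of the two estimation lemmas,
\[
\Delta_k^2\le320\lambda^2\beta\kappa^{-2}\,\E_ku_k(z_k)
+256\mu^2H^2S\ell\,\E_kv_k(z_k).
\]
By \eqref{eq:sums}, the sum over $k$ is at most
$640\lambda^2\beta^2\kappa^{-2}+1024\mu^2H^2S^2A\ell^2\le\Gamma^2$.
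\end{proof}

We have $\Delta_0\le2$, and Cauchy--Schwarz gives
$\sum_{k=1}^K\Delta_k\le\Gamma\sqrt K$. Each $\Delta_k$ is either $0$ or at least
$\gamma$, so also $\sum_{k=1}^K\Delta_k\le\Gamma^2/\gamma$. This proves the
displayed bounds in Theorems~\ref{thm:nested} and~\ref{thm:static}. It remains to
compare them with \eqref{N} and \eqref{S}.

\subsection{Nested Regret}
(i) For a fixed instance and fixed $\delta$, we have
$\Gamma^2/\gamma=O(\log^2K)$. For large $K$, the regret bound is therefore below
the first term of \eqref{N} with constant $1$.

(ii) If $B\rho\le KHSA$, then $\beta=O(d\ell)$. Using $\omega_\phi\ge\omega$ and
$d\le LH^{3/2}SA$, we get $\Gamma\sqrt K=O(LH^{3/2}SA\,\ell\sqrt{K/\omega})$. This
is the first term of \eqref{N}. \qed

\subsection{Static Regret}
Put $J=\log(K(1+2B\rho))$. Since $\ell=O(\sqrt{HSA}\log(K/\delta))$ and
$\beta=O(dJ+\log(1/\delta))$,
\[
\Gamma\sqrt K=O\big(LS^2AH^{3/2}\sqrt K\log(K/\delta)\big)+O\big(LdJ\sqrt K\big).
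\]
If $B\rho\ge K^{-1/2}$, then $K(1+2B\rho)\le3(KB\rho)^2$. Thus
$J^2=O(J\log(KB\rho))$, and \eqref{S} follows. If $B\rho<K^{-1/2}$, every reward is
at most $\sqrt d\,B\rho\le\sqrt{d/K}$. The regret is then at most $3\sqrt{dK}$,
which is within the second term of \eqref{S}. \qed

\begin{remark}[Links with no lower slope bound]\label{rem:link}
For a fixed instance and fixed $\delta$, the bound $O(\log^2K)$ holds for every
strictly increasing Lipschitz link. Let $\varepsilon=\gamma/(16\lambda)$, and let
$\zeta>0$ be the least increase of $\sigma$ over a subinterval of $[-1,1]$ of
length $\varepsilon$. Redefine $u_k(z)$ as the indicator that $z$ occurred at most
$4\beta/\zeta^2$ times before episode $k$. There are finitely many pairs $z$, so
$\sum_ku_k(z_k)=O(\log K)$. Lemma~\ref{lem:reward}(a) and the inequality
$\sum_{j<k}q_j(r)^2\le4\beta$ did not use $\kappa$, and the latter gives
$(f(\xi^1)-f(\xi^2))^2\le\varepsilon^2+4u_k(z)$. Now \eqref{eq:width} and
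\eqref{eq:moment} give
\[
\Delta_k^2\le\gamma^2/4+256\lambda^2\,\E_ku_k(z_k)+256\mu^2H^2S\ell\,\E_kv_k(z_k).
\]
When $\Delta_k>0$, the first term is at most $\Delta_k^2/4$ and can be moved to
the left. Summing with Lemma~\ref{lem:mart} gives
$\gamma\sum_k\Delta_k\le\sum_k\Delta_k^2=O(\log^2K)$.
\end{remark}

\section{Lower Bound of the Nested Regret}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instances.} States and actions are $0$ and $1$, and $s_1=0$. Each of the
$2m$ transitions is a fair coin toss, whatever the action. Take
$G(\tau)=\min(2\tau,1)$. Then $\Phi$ returns the smaller of two equally likely
values, so the nested value of a policy is the least reward among its $4^m$
trajectories.

Call a trajectory \emph{rare} if all its states are $0$. Its \emph{label} is the
string of its first $m$ actions. Each policy has exactly one rare trajectory,
which has probability $4^{-m}$, and we give the policy that label. For each of
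the $d=2^m$ labels $j$, put
\[
\phi_j(\xi)=\begin{cases}
1&\text{if $\xi$ is rare and its label is not $j$,}\\
2&\text{otherwise.}
\end{cases}
\]
Instance $j$ has reward $r_j=\phi_j/2$. In it, policies with label $j$ have value
$1$ and all others have value $1/2$. No coordinate of $\phi$ ever vanishes, so
$\omega_{\dim}=1$. Every trajectory of a policy has probability $4^{-m}$, and only
the rare one has $\phi\ne(2,\dots,2)$. Hence $\omega=\omega_\phi=4^{-m}$.

\emph{The regret.} Run the algorithm with the reference reward that is $1/2$ on
all rare trajectories and $1$ elsewhere. Let $N_j$ count the policies with label
$j$ among the $2K$ played in the first $K$ episodes. Some $j$ has
$\E N_j\le2K/d$. For this $j$,
\[
\Pr(N_j>K)\le\frac2d\le\frac14,\qquad
\Pr(\text{these episodes contain a rare trajectory with label }j)
\le\frac{\E N_j}{4^m}\le\frac14.
\]
With probability at least $1/2$, neither event occurs. The reward $r_j$ differs
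from the reference reward only on rare trajectories with label $j$. So every
record of $K$ episodes containing no such trajectory has the same probability
under both rewards. In instance $j$, therefore, $N_j\le K$ with probability at
least $1/2$. In that case at least $K$ of the policies played have value $1/2$,
and the regret is at least $K/2$.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

We use the following textbook facts.
\begin{enumerate}
\item[(F1)] \emph{Hoeffding.} If $\eta$ has mean zero and lies in an interval of
length $1$, then $\E\exp(t\eta)\le\exp(t^2/8)$ for all real $t$. The average of
$n$ independent such variables exceeds $t>0$ with probability at most
$\exp(-2nt^2)$.
\item[(F2)] \emph{Ville.} A nonnegative supermartingale starting at $1$ ever
exceeds $t>0$ with probability at most $1/t$.
\item[(F3)] \emph{Nets.} A subset of the unit ball of a normed space of dimension
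at most $d$ contains an $\varepsilon$-net of itself with at most
$(1+2/\varepsilon)^d$ points.
\item[(F4)] \emph{Maximal coupling.} Two distributions $p,q$ on a finite set can
be coupled so that the samples differ with probability
$\frac12\sum_s|p(s)-q(s)|$.
\end{enumerate}

The last lemma is also standard; compare \cite[Lemma F.4]{dann}.

\begin{lemma}\label{lem:mart}
Let $X_1,\dots,X_K\in[0,1]$ be adapted to a filtration $(\mathcal F_k)$, and let
$\E_k=\E[\,\cdot\mid\mathcal F_{k-1}]$. With probability at least $1-\delta/4$,
\[
\sum_k\E_kX_k\le2\sum_kX_k+2\log(4/\delta).
\]
\end{lemma}

\begin{proof}
Since $\exp(-x)\le1-x/2$ on $[0,1]$, we have
$\E_k\exp(-X_k)\le\exp(-\E_kX_k/2)$. Hence
$\E\exp\sum_k(\E_kX_k/2-X_k)\le1$, and Markov's inequality applies.
\end{proof}

\end{document}
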